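# Optimal Accuracy in Deniable Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A group testing algorithm is $\delta$-deniable if every element it reports is absent from at least $\delta$ defective sets that explain the same test results. Its accuracy $\Delta$ is the worst-case ratio of reported to defective elements. For at most $D$ defectives, the paper introducing this notion placed the best accuracy between $\log(\delta+1)+1$ and $\delta+1$ for binary feedback. For feedback capped at $2\le\ell\le\delta$, it placed it between $(\delta+1)/\ell$ and $D+\delta$. Both lower bounds assumed monotonicity.

We determine the best accuracy for all $\delta$, $D$ and $\ell$, for adaptive and non-adaptive algorithms, without that assumption. The values are exact under a divisibility condition on the domain size $n$, and within $1$ for all other large $n$. For binary feedback we also replace the multiplicative overhead by an additive one. When $\delta<2^D$, an adaptive algorithm reports at most $d+\lceil\log(\delta+1)\rceil+1$ elements on every input with $d$ defectives. The same algorithm yields the exact limit of the optimal average-case accuracy.

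## 1 Introduction

Group testing (Dorfman, 1943) locates an unknown set $S$ of defective elements by querying pools of elements. When defectiveness is sensitive information, one may want the results to narrow $S$ down without proving that any particular element belongs to it.

Anonymous (2026) formalized this requirement as *deniable group testing*. Their GROUPING algorithm never separates the members of fixed groups of size $\delta+1$, and so reports up to $(\delta+1)|S|$ elements. For binary feedback, their lower bound is exponentially smaller in $\delta$. They asked for tight bounds and for the effect of deniability on the number of tests. This paper closes the accuracy gaps and, for binary feedback, identifies the non-adaptive test complexity at optimal accuracy.

### 1.1 Our Contribution

Logarithms are binary. For $1\le d\le D$, define

$$u_d=\min\Big\{u\ge1:\ \sum_{i=d}^{D}\binom{u-1}{i}\ge\delta\Big\},\qquad \beta=u_1,\qquad \gamma=\max\big\{\delta+1,\ \ell+\min\{\delta,2\}\big\}.$$

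We always have $2^{\beta-1}>\delta$ and $\beta\le\delta+1$. If $\delta<2^D$, then $\beta=\lceil\log(\delta+1)\rceil+1$.

**Exact worst-case accuracy.** Our main result strengthens Theorems 1 and 3 of Anonymous (2026).

**Theorem 1.** *Let $\delta\ge1$ and $1\le\ell\le D$. The smallest worst-case accuracy of a $\delta$-deniable algorithm is as follows.*

| Setting | Optimal $\Delta$ | Attained if $n$ is a multiple of | Previous upper bound |
|---|---|---|---|
| $\ell=1$, adaptive or not | $\beta$ | $\beta$ | $\delta+1$ |
| $\ell\ge2$, non-adaptive | $\gamma$ | $\gamma$ | $D+\delta$ |
| $\ell\ge2$, adaptive | $\delta+1$ | $(\delta+1)2^{\lceil\log\ell\rceil}$ | $D+\delta$ |

*The lower bounds hold for every $n$. For every sufficiently large $n$ they are attained up to an additive $1$.*

Theorem 1 follows from Theorems 3, 6 and 11. The adaptive and non-adaptive values differ exactly when $\ell\ge\max\{2,\delta\}$.

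**Additive overhead.** The worst-case ratio is forced by inputs with one defective, and much more is possible on larger inputs. For binary feedback, our SPAN algorithm reports at most $u_d+1\le d+\beta$ elements on every input of size $d$ (Theorem 9). Every deniable algorithm reports at least $u_d$ elements on almost all such inputs (Theorem 12). Without adaptivity, the optimal coefficient of $d$ is $2$ when $\delta\le2^{D-1}$ (Theorems 5 and 12).

**Average-case accuracy.** For binary feedback and fixed $D,\delta$, the optimal average-case accuracy tends to $u_D/D$ (Corollary 13). This equals $1+2/D$ for $2\le\delta\le D+1$, whereas the average-case accuracy of GROUPING tends to $\delta+1$. When $D/\log(2\delta)$ and $n/D$ are large, an explicit algorithm reaches average-case accuracy $1+\varepsilon$ with $O_\varepsilon(D\log(n/D))$ tests (Theorem 10).

**Number of tests.** Without adaptivity, accuracy $\beta$ costs exactly as many binary tests as classical group testing on $n/\beta$ items. Accuracy $(1+\varepsilon)\beta$ costs only $O(\varepsilon^{-1}D\log n)$ tests (Proposition 4).

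## 2 Related Work

The closest work, and the only one we know on this model, is Anonymous (2026). We use three of its ideas: querying unions of groups, counting subsets of the output, and examining an element with minimal feedback. Other treatments of privacy in group testing use differential privacy (Gonen et al., 2025), an eavesdropper who sees only some outcomes (Cohen et al., 2016), or a separation of duties between parties (Atallah et al., 2008).

The requirement that no single status be deducible also appears in query auditing (Kenthapadi et al., 2005), discreet coin weighing (Diaco & Khovanova, 2015), and the Russian cards problem. Solutions to the last use designs, modular sums and finite vector spaces (see Swanson & Stinson, 2012; Cordón-Franco et al., 2013). Section 6 uses similar objects. The difference is that a card player knows the secret, while our algorithm does not.

Disjunct matrices go back to Kautz & Singleton (1964), with lower bounds by D'yachkov & Rykov (1982). It is well known that allowing false positives saves tests (De Bonis et al., 2005; see Cheraghchi & Nakos, 2020), and Proposition 4(b) uses the standard random construction. Our covering lemma starts from an approximate design in the sense of Rödl (1985). Alon & Yuster (2005) showed how to make its uncovered part locally sparse, and we use the version of Ehard et al. (2020).

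## 3 Formal Model

We keep the model of Anonymous (2026). The domain $N$ has $n$ elements. A set is ***admissible*** if it has at most $D$ elements, so the empty set is admissible. On input $S$, a query $Q\subseteq N$ returns the ***capped count*** $\min\{|Q\cap S|,\ell\}$, where $1\le\ell\le D$. A set is *positive* if it meets $S$.

Algorithms are deterministic, and $F(S)$ denotes the sequence of answers on input $S$. Let $A(S)$ be the family of admissible sets $S'$ with $F(S')=F(S)$. The ***output*** is $U(S)=\bigcup_{S'\in A(S)}S'$.

**Deniability.** An algorithm is $\delta$-deniable if, for every admissible $S$ and $x\in U(S)$, at least $\delta$ members of $A(S)$ avoid $x$. It suffices to check this for $x\in S$, since $S$ can be replaced by any member of $A(S)$.

**Accuracy.** An algorithm has worst-case accuracy $\Delta$ if $|U(S)|\le\Delta|S|$ for every admissible $S$. In particular, $U(\emptyset)=\emptyset$. A $\delta$-deniable algorithm with this property solves $(\delta,\Delta)$-DGT. The average-case accuracy is the mean of $|U(S)|/|S|$ over nonempty admissible sets.

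For a non-adaptive algorithm, the ***signature*** $\sigma(y)$ is the set of queries containing $y$. Elements with equal signatures are *twins*.

**Lemma 2.** *Suppose that every query made on input $S$ is a union of parts of a partition of $N$.*

*(a) Every admissible set with the same capped count as $S$ in each part belongs to $A(S)$.*

*(b) Let $x\in S$ lie in a part $B$ with capped count $j$. If $|B|\ge\max\{\delta+1,\,j+\min\{\delta,2\}\}$, then at least $\delta$ members of $A(S)$ avoid $x$.*

*Proof.* The capped counts of the parts determine the capped count of any union of parts. So (a) follows by induction over the queries.

For (b), replace $S\cap B$ by any $j$-subset of $B\setminus\{x\}$. This preserves the capped counts and does not enlarge $S$. There are $\binom{|B|-1}{j}\ge1$ choices. If $\delta\ge2$, then $1\le j\le|B|-2$, so there are at least $|B|-1\ge\delta$ choices. □

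## 4 SMALL GROUPS Algorithm

The first algorithm is GROUPING with smaller groups. The gain comes from counting alternative sets whose size differs from $|S|$.

**Algorithm.** Put $b=\beta$ if $\ell=1$, and $b=\gamma$ otherwise. Split $N$ into $g$ groups of size $b$. If $b\nmid n$ and $n\ge b^2$, use groups of sizes $b$ and $b+1$. Query unions of groups according to a $D$-disjunct matrix, so that every group missed by $S$ lies in a negative query. This takes $O(D^2\log n)$ tests (Du & Hwang, 2000).

**Theorem 3.** *SMALL GROUPS is non-adaptive. It solves $(\delta,b)$-DGT if $b\mid n$, and $(\delta,b+1)$-DGT for every $n\ge b^2$. Any algorithm that queries only unions of these groups is $\delta$-deniable.*

*Proof. Step 1: accuracy.* The output lies in the positive groups, and there are at most $|S|$ of them.

*Step 2: deniability for $\ell\ge2$.* Lemma 2(b) applies because $j\le\ell$.

*Step 3: deniability for $\ell=1$.* Let $x\in S$, and let $G_1,\dots,G_k$ be the positive groups. In each of them, label $\beta-1$ elements other than $x$ by $1,\dots,\beta-1$. Given labels $Y=\{y_1<\dots<y_s\}$ with $1\le s\le D$, form $S_Y$ as follows.

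- If $s\le k$, take the element labelled $y_{\min\{i,s\}}$ from each $G_i$.
- If $s>k$, take $y_i$ from $G_i$ for $i<k$, and take $y_k,\dots,y_s$ from $G_k$.

The set $S_Y$ has $\max\{s,k\}\le D$ elements, avoids $x$, and meets exactly $G_1,\dots,G_k$. By Lemma 2(a), it belongs to $A(S)$. Its set of labels is $Y$, so the map $Y\mapsto S_Y$ is injective. There are $\sum_{s=1}^D\binom{\beta-1}{s}\ge\delta$ choices of $Y$. □

**Number of tests.** Let $T(g,D)$ be the least number of non-adaptive binary tests that identify every set of at most $D$ out of $g$ items. For $2\le D\le\sqrt g$, it is $\Omega(D^2\log g/\log D)$ (Kautz & Singleton, 1964; D'yachkov & Rykov, 1982).

**Proposition 4.** *Let $\ell=1$ and $n=\beta g$ with $g\ge D$.*

*(a) The least number of tests in a non-adaptive solution to $(\delta,\beta)$-DGT is exactly $T(g,D)$.*

*(b) For $0<\varepsilon\le1$, there is a non-adaptive solution to $(\delta,(1+\varepsilon)\beta)$-DGT with $O(\varepsilon^{-1}D\log(eg/D))$ tests.*

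*Proof.* (a) By Theorem 3, any design identifying the positive groups gives a solution. Conversely, take any solution. The proof of Theorem 11(a) below shows $|U(\{y\})|\ge\beta$ for all $y$, so equality holds.

If $D=1$, then $U(\{y\})$ is the twin class of $y$. If $D\ge2$, then $U(\{y\})=\{z:\sigma(z)\subseteq\sigma(y)\}$. A strict inclusion $\sigma(z)\subsetneq\sigma(y)$ would then give $U(\{z\})\subsetneq U(\{y\})$, which is impossible. In both cases, there are $g$ twin classes of size $\beta$.

Suppose two families $K,K'$ of at most $D$ classes give the same answers, with $K'\not\subseteq K$. Let $S$ contain one element from each class of $K$. Then $U(S)$ contains every class of $K\cup K'$, so $|U(S)|>\beta|S|$, a contradiction. Hence the queries identify every such family, and there are at least $T(g,D)$ of them.

(b) For each $k\in\{D,\lfloor D/2\rfloor,\lfloor D/4\rfloor,\dots,1\}$, put $a=\lceil\varepsilon k/2\rceil$. Draw queries that contain each group independently with probability $1/(2k)$. Fix disjoint families $K,L$ of groups with $|K|\le k$ and $|L|=a$. A query misses $K$ and meets $L$ with probability at least $\frac12\cdot\frac a{4k}$. There are at most $(eg/k)^{2k}$ pairs $(K,L)$, so some choice of $O(\varepsilon^{-1}k\log(eg/k))$ queries serves them all. Summing over $k$ gives the stated number of tests.

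If $s\ge1$ groups are positive, some listed $k$ satisfies $s\le k<2s$. Then at most $a-1<\varepsilon s$ other groups escape all negative queries. If $s=0$, the queries for $k=1$ clear every group. Deniability follows from Theorem 3. □

**Extension: shared decoys.** One group of size about $\beta$ can supply alternatives for all the others. Algorithm PAIRS sets aside a set $Z$ of size $\beta$ or $\beta+1$, chosen so that $n-|Z|$ is even, and splits $N\setminus Z$ into pairs. It queries $N$ and applies a $D$-disjunct matrix to the pairs.

**Theorem 5.** *Let $\ell=1$, $\delta\le2^{D-1}$ and $n\ge\beta$. PAIRS is non-adaptive and $\delta$-deniable, and $|U(S)|\le2|S|+|Z|\le2|S|+\beta+1$.*

*Proof.* The output lies in $Z$ and the positive pairs. Let $x\in S$, and let $k$ pairs be positive. Every nonempty admissible set meeting exactly these pairs belongs to $A(S)$.

If $k=0$, there are at least $\delta$ nonempty admissible subsets of $Z\setminus\{x\}$. If $k\ge1$, choose an element other than $x$ from each positive pair. Add any subset of a fixed set of $\min\{\beta-1,D-k\}$ elements of $Z\setminus\{x\}$. This gives at least
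$$2^{k-1+\min\{\beta-1,D-k\}}\ge\min\{2^{\beta-1},2^{D-1}\}\ge\delta$$
members of $A(S)$ avoiding $x$. □

## 5 HALVING Algorithm

Adaptivity removes the dependence on $\ell$. Like the SUBMARTINGALE algorithm of Anonymous (2026), whose accuracy was studied experimentally, HALVING refines a partition. It uses a different splitting rule.

**Algorithm.** Put $b=\delta+1$ and $h=2^{\lceil\log\ell\rceil}$. Split $N$ into $h\lfloor n/(bh)\rfloor$ groups. They have size $b$ if $bh\mid n$, and can be given sizes $b$ and $b+1$ whenever $n\ge b^2h$.

1. Collect the groups into blocks of $h$ groups.
2. Find the positive blocks by binary search on blocks, and query each of them.
3. While some block has $2^i$ groups and capped count $j$ with $1\le j<2^i$, replace it by two halves of $2^{i-1}$ groups and query both.

**Theorem 6.** *HALVING uses $O(D\log n)$ tests. It solves $(\delta,\delta+1)$-DGT if $bh\mid n$, and $(\delta,\delta+2)$-DGT for every $n\ge b^2h$.*

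*Proof. Step 1: tests and accuracy.* At most $D$ blocks are split at each of the $\log h$ levels. A final positive block has no more groups than defectives. So the output lies in at most $|S|$ groups.

*Step 2: deniability.* Every query is a union of final blocks, and each final block has at least $\delta+1$ elements. Let $B$ be a final block with capped count $j\ge1$. By Lemma 2(b), it suffices to show $|B|\ge j+\min\{\delta,2\}$.

If $B$ is an initial block, then $|B|\ge b\ell\ge(\delta+1)j\ge j+\delta$. Otherwise its parent had capped count at least $j$, and hence at least $j+1$ groups. Then $|B|\ge(\delta+1)(j+1)/2$. This equals $j+1$ for $\delta=1$, and is at least $j+2$ for $\delta\ge2$. □

## 6 SPAN Algorithm

In this section $\ell=1$. Deniability requires every positive query to contain two elements of the output. So once $d$ disjoint queries are positive, the output has size at least $2d$. To do better, we locate the defectives without separating them from one another.

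We can ask "is $S\subseteq B$?" by querying $N\setminus B$. SPAN first uses such questions to learn the linear span of labels attached to the defectives. It then searches a list of small blocks for the first one containing $S$. Each phase needs a lemma.

**Lemma 7.** *Let $P\subseteq N$, $\pi:P\to\mathbb F_q^k$, $R\ge1$ and $V=\operatorname{span}\pi(S\cap P)$. There is a procedure with at most $kq^{R+1}$ tests that returns $V$ if $\dim V\le R$, and otherwise reports that $\dim V>R$. Its answers depend only on $V$.*

*Proof.* Maintain a subspace $L\supseteq V$, initially $\mathbb F_q^k$. Choose $L_0\subseteq L$ of codimension $\min\{R+1,\dim L\}$ in $L$. For each hyperplane $H$ of $L$ containing $L_0$, ask whether $V\subseteq H$ by querying $P\setminus\pi^{-1}(H)$. At the first success, replace $L$ by $H$ and repeat.

If no hyperplane succeeds, then $V+L_0=L$. This means $V=L$ when $\dim L\le R$, and $\dim V>R$ otherwise. At most $k$ rounds make queries, each fewer than $q^{R+1}$. □

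**Lemma 8.** *For integers $1\le d<u$ and $\rho>0$, there are $\eta>0$ and $v_0$ with the following property. Let $|W|=v\ge v_0$. Let $\mathcal G$ be a family of $d$-subsets of $W$ such that every $(d-1)$-set lies either in no member or in at least $(1-\eta)v$ members. Then there is an ordered list of blocks in $W$, each of size $u$ or $u+1$, such that:*

*(a) every member of $\mathcal G$ lies in a block;*

*(b) every block contains a $u$-set, its core, all of whose $d$-subsets belong to $\mathcal G$ and lie in no earlier block;*

*(c) every $d$-set lies in at most $\rho v$ blocks;*

*(d) at most $\rho v^d$ blocks have size $u+1$.*

The proof is in Appendix A. We also need
$$d<u_d\le u_{d+1}\le u_d+1,\tag{1}$$
where the last two inequalities are for $d<D$. The first two are immediate from the definition. The last follows from $\binom{u}{d+1}=\binom{u-1}{d}+\binom{u-1}{d+1}$ and $\binom ui\ge\binom{u-1}i$.

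**Algorithm.** Fix $D$, $\delta$ and $\varepsilon\in(0,1)$. Put $\rho_D=\varepsilon/(2D\cdot D!\,2^{u_D+1})$. For $d=D,\dots,1$, take $\eta_d$ from Lemma 8 with parameters $d,u_d,\rho_d$, and put
$$\rho_{d-1}=\min\Big\{\rho_d,\ \frac{\eta_d}{2D(u_D+1)}\Big\}.$$
Choose a prime $q$ sufficiently large in terms of these constants. Let $n\ge q$, and let $k$ be the largest integer with $q^k-1\le n$. Choose a surjection $\pi:N\to\mathbb F_q^k\setminus\{0\}$ whose fiber sizes differ by at most one. Each fiber has at most $q+1$ elements.

*Phase 1.* Learn $V=\operatorname{span}\pi(S)$ by Lemma 7 with $R=D$. If $V=0$, then $S=\emptyset$ and we stop. Otherwise put $r=\dim V$, $W=\pi^{-1}(V)$ and $v=|W|$. Call $X\subseteq W$ *spanning* if $\pi(X)$ spans $V$.

*Phase 2.* Build a list of blocks in levels $d=r,\dots,D$, without making any tests. At level $d$, let $\mathcal G_d$ be the family of spanning $d$-sets that lie in no block of a lower level. Append the list that Lemma 8 gives for $\mathcal G_d$, $u_d$ and $\rho_d$. Then ask "is $S\subseteq B$?" for the blocks $B$ in order, and stop at the first success.

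### 6.1 Analysis

**Theorem 9.** *For fixed $D,\delta,\varepsilon$ and all sufficiently large $n$, SPAN is $\delta$-deniable, has $U(\emptyset)=\emptyset$, and uses $O_{D,\delta,\varepsilon}(\log n)$ tests. For every $1\le d\le D$:*

*(a) every $d$-set $S$ satisfies $|U(S)|\le u_d+1\le d+\beta$;*

*(b) all but an $\varepsilon$ fraction of the $d$-sets satisfy $|U(S)|\le u_d$.*

*Proof. Step 1: Lemma 8 applies.* We have $q-1\le v\le(q+1)q^D$. Fiber sizes differ by a factor of at most two, so a proper subspace of $V$ has at most $2v/q$ preimages.

Let a $(d-1)$-set $T$ lie in a member of $\mathcal G_d$. Then $\pi(T)$ spans $V$ or a hyperplane of $V$. Hence $T\cup\{y\}$ fails to be spanning for at most $2v/q$ elements $y\in W$.

For each level $j<d$, apply property (c) to a $j$-subset of $T$. It shows that $T$ lies in at most $\rho_jv$ blocks of that level, and each has at most $u_D+1$ elements. So the number of $y\in W$ with $T\cup\{y\}\notin\mathcal G_d$ is at most
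$$D+\frac{2v}q+\sum_{j=r}^{d-1}\rho_jv(u_D+1)\le D+\frac{2v}q+\frac{\eta_dv}2\le\eta_dv$$
for large $q$.

*Step 2: tests.* Phase 1 uses at most $kq^{D+1}$ tests. By property (b) and the definition of $\mathcal G_d$, no block is repeated. So Phase 2 uses at most $2^v$ tests, which is bounded independently of $n$.

*Step 3: every input.* An input $S$ of size $d$ is spanning, so $d\ge r$. It either lies in a block of level below $d$ or belongs to $\mathcal G_d$. The search therefore stops at a block $B$ of level at most $d$, and $U(S)\subseteq B$. Statement (a) now follows from (1).

*Step 4: deniability.* The family $A(S)$ consists of the admissible spanning sets whose first containing block is $B$. Let $B$ have level $j$ and core $C$. Any $X\subseteq C$ with $j\le|X|\le D$ contains a spanning $j$-set that lies in no earlier block of any level. Hence $X\in A(S)$. At least $\sum_{i=j}^D\binom{u_j-1}i\ge\delta$ such sets avoid any given element.

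*Step 5: most inputs.* Fix $V$ with $1\le r\le d$. A spanning $d$-set with $|U(S)|>u_d$ lies in a block of some level $j\le d$ that has size $u_j+1$. By property (d), there are at most $D\rho_Dv^d2^{u_D+1}=\varepsilon v^d/(2\cdot D!)$ such sets.

Now choose $d$ distinct elements in turn, the first $r$ with independent labels. This shows that there are at least $(v-2v/q-D)^d/d!\ge v^d/(2\cdot D!)$ spanning $d$-sets. Summing over $V$ proves (b). □

### 6.2 An explicit version with few tests

The constant in the test bound of Theorem 9 depends heavily on $D$. Running a simpler version on many small parts of the domain removes this dependence.

**Theorem 10.** *For every $\varepsilon>0$ there is $c$ such that the following holds whenever $n\ge cD$ and $D\ge c\log(2\delta)$. There is an explicit adaptive $\delta$-deniable algorithm with $O_\varepsilon(D\log(n/D))$ binary tests, average-case accuracy at most $1+\varepsilon$, and $|U(S)|\le2|S|+\beta+1$ on every input.*

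The proof is in Appendix B. The order of the test bound is optimal: with outputs of size at most $3D$, there must be at least $\binom nD/\binom{3D}D\ge(n/(3D))^D$ distinct feedback vectors.

## 7 Lower Bounds

None of the following bounds assumes monotonicity or limits the number of tests.

**Theorem 11.** *Every solution to $(\delta,\Delta)$-DGT satisfies:*

*(a) $\Delta\ge\beta$;*

*(b) $\Delta\ge\delta+1$ if $\ell\ge2$;*

*(c) $\Delta\ge\gamma$ if $\ell\ge2$ and the algorithm is non-adaptive.*

*Proof.* (a) Fix any $x$. Since $U(\emptyset)=\emptyset$, every member of $A(\{x\})$ is nonempty. So $U(\{x\})\setminus\{x\}$ has at least $\delta$ nonempty admissible subsets, which gives $|U(\{x\})|\ge\beta$.

(b) Let $Q_1,Q_2,\dots$ be the queries made on input $\emptyset$. They cover $N$, because an uncovered element would lie in $U(\emptyset)$. Let $m$ be the first index with $Q_1\cup\dots\cup Q_m=N$, and choose $x\notin Q_1\cup\dots\cup Q_{m-1}$.

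The vector $F(\{x\})$ begins with $m-1$ zeros and a one. Any $S'\in A(\{x\})$ therefore misses $Q_1,\dots,Q_{m-1}$, so $S'\subseteq Q_m$ and $\min\{|S'|,\ell\}=1$. Since $\ell\ge2$, the set $S'$ is a singleton. Deniability requires $\delta$ singletons besides $\{x\}$, so $|U(\{x\})|\ge\delta+1$.

(c) All signatures are nonempty, as in (b). Choose $x$ whose signature is minimal under inclusion, and let $B$ be its twin class. Let $X\subseteq B$ be nonempty and admissible. Every element of $U(X)$ has its signature inside $\sigma(x)$, and so belongs to $B$. It follows that $A(X)$ consists of the admissible subsets of $B$ with the same capped size as $X$. In particular, $U(\{x\})=B$ and $\Delta\ge|B|$.

If $|B|\le\ell$, then $B$ is admissible and $A(B)=\{B\}$, contradicting deniability. If $|B|=\ell+1$, take an $\ell$-set $X$ with $x\in X\subseteq B$. The only member of $A(X)$ avoiding $x$ is $B\setminus\{x\}$, so $\delta=1$. Hence $|B|\ge\ell+\min\{\delta,2\}$. Together with (b), this proves (c). □

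**Theorem 12.** *Consider any $\delta$-deniable algorithm.*

*(a) For any $\ell$ and $1\le d\le D$, all but an $O_{D,\delta}(1/n)$ fraction of the $d$-sets satisfy $|U(S)|\ge u_d$.*

*(b) Suppose $\ell=1$, the algorithm is non-adaptive, and $U(\emptyset)=\emptyset$. For each $1\le d<D$, some $S$ with $|S|\le d$ satisfies $|U(S)|\ge\min\{n,\,2d+\beta-2\}$.*

*Proof.* (a) Let $|S|=d$ and $|U(S)|<u_d$. If all members of $A(S)$ had size at least $d$, then at most $\sum_{i=d}^D\binom{|U(S)|-1}i<\delta$ of them would avoid a given $x\in S$. So $A(S)$ contains a set of size less than $d$. There are at most $\sum_{i<d}\binom ni$ such classes, and each has at most $2^{u_d}$ members. Dividing by $\binom nd$ gives the claim.

(b) Write $\sigma(S)=\bigcup_{y\in S}\sigma(y)$. For $|S|<D$ we have $U(S)=\{y:\sigma(y)\subseteq\sigma(S)\}$. Start with a singleton, whose output has size at least $\beta$ by the proof of Theorem 11(a).

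While $|S|<d$ and $U(S)\ne N$, pick $x\notin U(S)$. Some $S'\in A(S\cup\{x\})$ avoids $x$. Since $\sigma(S')\supseteq\sigma(x)$, the set $S'$ contains an element $y\notin U(S)$. Thus $U(S\cup\{x\})\supseteq U(S)\cup\{x,y\}$. Each element added to $S$ therefore enlarges the output by at least two. □

**Corollary 13.** *For $\ell=1$ and fixed $D,\delta$, the optimal average-case accuracy of a $\delta$-deniable algorithm tends, as $n\to\infty$, to*
$$\frac{u_D}{D}=\frac1D\min\Big\{u:\binom{u-1}D\ge\delta\Big\}.$$

*Proof.* All but an $O_D(1/n)$ fraction of the admissible sets have size $D$. Theorem 12(a) gives the lower bound. SPAN has ratio at most $\beta+1$ on every nonempty input, so by Theorem 9 its average is at most $(u_D+\varepsilon)/D+O_{D,\delta}(1/n)$. Let $n\to\infty$ and then $\varepsilon\to0$. □

## 8 Conclusions, Limitations and Future Work

We determined the optimal worst-case accuracy of deniable group testing for every capped feedback, and the limiting optimal average-case accuracy for binary feedback. When the divisibility conditions of Theorem 1 fail, a gap of at most $1$ remains for large $n$. For $\ell\ge2$, the optimal average-case accuracy and test complexity are open. We also do not know whether the guarantee of Theorem 9(a) is possible with $\mathrm{poly}(D,\log n)$ tests.

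The results expose a limit of the definition. It counts alternative explanations, but does not ask that they form a large share of all explanations. In SPAN, a reported element may lie in most of the consistent sets. Applications that need a bound on an observer's confidence will require a stronger notion.

## A Appendix: Proof of Lemma 8 from Section 6

We use the following published result.

**Theorem (Ehard et al., 2020, Theorem 1.2).** *Let $\theta\in(0,1)$, let $h\ge2$ be an integer, and put $\kappa=\theta/(50h^2)$. The following holds for all sufficiently large $M$. Let $\mathcal H$ be an $h$-uniform hypergraph with maximum degree at most $M$, maximum codegree at most $M^{1-\theta}$, and at most $\exp(M^{\kappa^2})$ edges. Let at most $\exp(M^{\kappa^2})$ nonnegative weight functions on its edges be given. Then there is a matching $\mathcal M$ with $\omega(\mathcal M)=(1\pm M^{-\kappa})\,\omega(E(\mathcal H))/M$ for every given $\omega$ that satisfies $\omega(E(\mathcal H))\ge M^{1+\theta}\max_e\omega(e)$.*

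Assume $\mathcal G\neq\emptyset$, since otherwise the empty list works. Put $p=\min\{2^{-u-2},\rho/(4d)\}$. Choose $\eta$ small in terms of $p,\rho,u$, and then choose $v_0$ large. Implicit constants depend only on $u$. Call a $(d-1)$-set *active* if it lies in a member of $\mathcal G$. Call a $u$-set a *clique* if all its $d$-subsets belong to $\mathcal G$.

*Step 1: choosing the cores.* Put $M=\binom{v-d}{u-d}$. Extend a member of $\mathcal G$ to a clique one element at a time. Every $(d-1)$-subset of the current set is active, so each step has at least $(1-O(\eta))v$ choices. Hence each member lies in between $(1-O(\eta))M$ and $M$ cliques. Two distinct members lie together in at most $\binom{v-d-1}{u-d-1}=O(M/v)$ cliques.

Let $\mathcal H$ have vertex set $\mathcal G$, with one edge for each clique, consisting of its $h=\binom ud\ge2$ subsets of size $d$. For each active $T$, let $\omega_T$ be the indicator of the cliques containing $T$. Its total weight is at least $(1-O(\eta))vM/(u-d+1)$.

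Take $\theta=1/(2u)$. Then $M^\theta\le\sqrt v$, which verifies the codegree and weight conditions. Also $M\ge v-d$, and there are at most $v^u$ edges and at most $v^u$ weight functions. So the cited theorem applies.

Call the cliques of the resulting matching *cores*. No two cores share a $d$-subset, and each active $T$ lies in at least $(1-O(\eta))v/(u-d+1)$ cores. Each of these covers $u-d+1$ members of $\mathcal G$ containing $T$. Call a member of $\mathcal G$ a *leftover* if it lies in no core. Then every active set lies in $\Omega(v)$ cores, and every $(d-1)$-set lies in $O(\eta v)$ leftovers.

*Step 2: options for the leftovers.* Write each leftover as $X=T_X\cup\{y_X\}$ with $|T_X|=d-1$. An *option* for $X$ is a core $C\supseteq T_X$. A *rival* of this option is a core $C'\ne C$ that has a $d$-subset inside $C\cup\{y_X\}$. Each leftover has $\Omega(v)$ options, and each option has at most $2^{u+1}$ rivals.

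For fixed $X$, a core $C'$ is a rival of at most $u$ options $C$. Indeed, the shared $d$-set is not inside $C$, so it contains $y_X$. It differs from $X$, so it also contains some $z\in(C\cap C')\setminus T_X$. The element $z\in C'$ determines $C$, because only one core contains $T_X\cup\{z\}$.

*Step 3: assigning the leftovers.* Mark each core independently with probability $p$. Call an option *good* if it is marked and none of its rivals is marked. This has probability at least $p/2$.

For fixed $X$, each option depends on $O(1)$ marks, and by Step 2 each mark affects $O(1)$ options. We can therefore greedily select $\Omega(v)$ options that depend on disjoint sets of marks. By the Chernoff bound, $X$ has $\Omega(pv)$ good options, except with probability $e^{-\Omega(pv)}$. A $(d-1)$-set lies in at most $v$ cores, so it lies in at most $2pv$ marked cores, except with probability $e^{-\Omega(pv)}$. By a union bound over $O(v^d)$ events, some marking has all these properties. Fix it.

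Each core is an option for $O(\eta v)$ leftovers. For small $\eta$, this is less than the number of good options of any leftover. Hall's theorem therefore assigns distinct good options $C_X$ to the leftovers $X$.

*Step 4: the list.* List the unassigned cores first, followed by the enlarged blocks $C_X\cup\{y_X\}$. Property (a) holds by construction. There are $O(\eta v^d)\le\rho v^d$ leftovers, which gives (d).

For (b), the $d$-subsets of a core lie in no other core. This settles the unassigned cores, since only cores precede them. An assigned core is marked, so it is not a rival of any good option. Its $d$-subsets therefore also lie in no other enlarged block.

For (c), a $d$-set $Y$ lies in at most one core. If it lies in $C_X\cup\{y_X\}$ but not in $C_X$, then the marked core $C_X$ contains one of the $d$ subsets of $Y$ of size $d-1$. So $Y$ lies in at most $1+2dpv\le\rho v$ blocks. □

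## B Appendix: Proof of Theorem 10 from Section 6

Choose integers $\lambda$, $R$ and $c$, in that order, each sufficiently large in terms of $\varepsilon$ and the previous ones. The hypotheses give $D\ge c$, $\delta\le2^{D-1}$ and $\beta+1\le4\log(2\delta)\le4D/c$.

Take $Z$ and the pairs of algorithm PAIRS. Choose $k$ so that $w=2(2^k-1)$ lies between $\lambda n/D$ and $3\lambda n/D$. Collect the pairs into $m$ *parts* of $w$ elements, leaving fewer than $w$ elements in *spare* pairs. For large $c$, we have $D/(4\lambda)\le m\le D/\lambda$.

In each part, label the pairs by the distinct nonzero vectors of $\mathbb F_2^k$, and give the two elements of each pair the bits $0$ and $1$. Let $V$ be a subspace of dimension $r\ge2$. A *circuit* of $V$ is a set of $r+1$ elements of the part whose vectors span $V$ and sum to zero, and whose bits have even sum. Any $r$ vectors of a circuit form a basis of $V$, so its vectors are distinct. Any $r$ elements whose vectors form a basis of $V$ lie in exactly one circuit.

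**Algorithm.**

1. Query $N$, and stop if it is negative. Query every part, and let $j$ be the number of positive parts. Find the positive spare pairs by binary search.
2. If $2^{j-1}<\delta$, find the positive pairs of every part by binary search, and stop.
3. Otherwise, apply Lemma 7 with $q=2$ and bound $R$ to each positive part. If it returns $V$ with $2\le\dim V\le R$, ask for each circuit of $V$ whether it contains all defectives of the part. A success finishes the part. In all other cases, find the positive pairs of the part by binary search.

*Step 1: tests and worst-case output.* The number of tests is $O_R((m+D)k)=O_\varepsilon(D\log(n/D))$. A part or spare pair with $t$ defectives contributes at most $2t$ elements to the output. Hence $|U(S)|\le2|S|+|Z|$.

*Step 2: alternatives inside a part.* Suppose line 3 is reached. Let $X\neq\emptyset$ be the set of defectives in a part, and let $x\in X$. We find a set $X'$ in that part with $x\notin X'$ and $|X'|\le|X|$ that produces the same answers.

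If a circuit $B$ succeeded, take $X'=B\setminus\{x\}$. Both $X$ and $X'$ span $V$ and lie in no other circuit, and $|X'|=r\le|X|$.

Otherwise, let $Y$ contain one element other than $x$ from each positive pair. If no circuits were tried, or if $Y$ lies in none of them, take $X'=Y$.

In the remaining case, $Y$ lies in a circuit and $X$ does not, so $|X|\ge r+1$. Pick $y\in Y$ outside the pair of $x$, which is possible because $r\ge2$. If $|Y|=r$, add the partner of $y$, which repeats a vector. If $|Y|=r+1$, replace $y$ by its partner, which makes the bit sum odd. Either way, the resulting $X'$ has $r+1$ elements, meets the same pairs as $X$, and lies in no circuit.

*Step 3: deniability.* If the algorithm stops in line 2, every nonempty admissible set meeting the same pairs as $S$ has the same feedback. The count in the proof of Theorem 5 then applies.

Otherwise, let $x\in S$. If $x\in Z$, delete it. If $x$ is in a spare pair, replace the defectives of that pair by the partner of $x$. If $x$ is in a part, use Step 2. In each of at least $j-1$ other positive parts, Step 2 gives two distinct choices, namely $X$ and some $X'$. All combinations are admissible and have the same feedback. So at least $2^{j-1}\ge\delta$ members of $A(S)$ avoid $x$.

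*Step 4: average-case accuracy.* First let $S$ be a uniform $D$-set. Each part is missed with probability at most $(1-w/n)^D\le e^{-\lambda}$. Also $m/2\ge\log(2\delta)$ for $c\ge8\lambda$. By Markov's inequality, the algorithm stops in line 2 with probability at most $2e^{-\lambda}$.

Call a part *regular* if it has at most $R$ defectives and their vectors, counted with multiplicity, are independent. In line 3, a regular part with $t$ defectives contributes at most $t+1$ elements to the output.

Consider a uniformly chosen element of $S$. It can lie outside $Z$ and outside the regular parts in three ways.

- It lies in a spare pair. This has probability at most $w/n\le3\lambda/D$.
- Its part has more than $R$ defectives. The expected number of other defectives there is at most $Dw/n\le3\lambda$, so this has probability at most $3\lambda/R$.
- Its part has at most $R$ defectives, with dependent vectors. Given their number, they form a uniform subset of the part. Exposing them in turn bounds this probability by $\sum_{i<R}2^{i+1}/(w-R)\le2^{R+1}/(\lambda c-R)$.

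Combining these bounds with Step 1 gives
$$\mathbb E\,\frac{|U(S)|}{D}\le1+\frac4c+\frac1\lambda+2e^{-\lambda}+\frac{3\lambda}c+\frac{3\lambda}R+\frac{2^{R+1}}{\lambda c-R}\le1+\frac\varepsilon2 .$$

Finally, $\binom n{d-1}/\binom nd\le1/(c-1)$ for $1\le d\le D$. So a uniform nonempty admissible set has size $D-i$ with probability at most $(c-1)^{-i}$. By Step 1, its ratio is then at most $2+D/(D-i)\le i+3$. Sets of size below $D$ therefore contribute at most $\sum_{i\ge1}(i+3)(c-1)^{-i}\le\varepsilon/2$ to the average. □
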